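\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\tto{\rightrightarrows}
\def\bx{\bar x}
\def\bz{\bar z}
\def\bw{\bar w}
\def\eps{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}

\subjclass{47H06 47J07 49J53 58C15}

\title[One-Sided Estimates in Regularity Theory]{One-Sided Estimates in Regularity Theory: Perturbation Stability beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorems of Lyusternik--Graves type say that metric regularity survives perturbations with a small Lipschitz constant. We show that, for a normed target space, a one-sided estimate is enough: the increments of the perturbation have to be bounded only from below, in the direction of the increments of the regular mapping. The perturbation may be merely continuous and, if the target is uniformly smooth, even discontinuous and set-valued. The constant of regularity keeps its classical form. Our semi-local theorem contains, for normed targets, the theorem of Cibulka and Roubal on sums of set-valued mappings, with the same radii, as well as Martin's surjectivity theorem for continuous accretive operators. An example on the Kalton--Peck space shows that the new class of perturbations is larger than the one obtained by combining these two results.
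\end{abstract}

\keywords{metric regularity, perturbation stability, one-sided Lipschitz mapping, accretive operator, Ioffe criterion}

\maketitle

\section{Introduction}

Metric regularity, or just regularity, of a set-valued mapping $F:X\tto Y$ bounds the distance to the solution set of the inclusion $F(x)\ni y$ by a multiple of the residual. Much of its use comes from its stability under Lipschitz perturbations, which goes back to Lyusternik, Graves, and Milyutin, see \cite{DMO,DR,IoffeBook}. Our starting point is the semi-local theorem of R. Cibulka and T. Roubal \cite[Theorem 3.1]{CR}. Suppose that $F$ is regular with a constant $\kappa$, that $G$ has Aubin property with a constant $\ell<1/\kappa$, that both graphs are locally complete, and that the values of $F+G$ can be suitably decomposed. The theorem says that $F+G$ is then regular, on explicitly given sets, with each constant greater than $\kappa/(1-\kappa\ell)$.

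A Lipschitz estimate restricts the increments of the perturbation in all directions. We prove that, when $(X,d)$ is a metric space and $Y$ is a normed space, only those acting against $F$ have to be restricted. The condition on a perturbation $T$ is
\begin{equation}\label{eqOSL}
 \|z-z'\|\le \|z-z'+t(\tau-\tau')\|+t\mu\, d(x,x')\quad\text{for all}\quad t>0,
\end{equation}
where $z\in F(x)$, $z'\in F(x')$, $\tau\in T(x)$, and $\tau'\in T(x')$. In a Hilbert space it reads
$$\langle z-z',\tau-\tau'\rangle\ge-\mu\,d(x,x')\,\|z-z'\|.$$
Our main result, Theorem~\ref{thmMain}, replaces $G$ in \cite[Theorem 3.1]{CR} by $G+T$ and gives the constant $\kappa/(1-\kappa(\ell+\mu))$. Here $T$ is either single-valued and continuous, with no prescribed modulus of continuity, or, if $Y$ is uniformly smooth, convex-valued and possibly discontinuous. No compactness is assumed. Moreover, $\mu$ has to be small only for those pairs whose ratio $d(x,x')/\|z-z'\|$ is at most slightly above $\kappa$; for the remaining pairs any finite constant will do. Let us describe the related work and the method.

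\smallskip
\paragraph*{\bf (A) Lipschitz perturbations.}
Set-valued perturbations were treated in \cite{ACN,DS,NTT} before \cite{CR}. Later work deals with almost regularity in incomplete spaces \cite{Cib}, H\"older regularity \cite{Cuong}, regularity at infinity \cite{NP}, and directional regularity \cite{DTT}. The perturbation theorems in these papers rest on two-sided estimates of Lipschitz or H\"older type. By the radius theorem of H. Gfrerer and A.Y. Kruger \cite{GK}, the admissible size of the Lipschitz constant cannot be increased for any mapping with a closed graph between Asplund spaces. Further progress therefore has to take the direction of the perturbation into account.

\smallskip
\paragraph*{\bf (B) Topological methods.}
Fixed point theorems can handle continuous perturbations under compactness and assumptions on the fibers of $F$. For example, \cite[Theorem 4.1]{Rou} allows continuous calm perturbations in finite dimensions when the localized fibers are acyclic. The conclusion there is semiregularity, that is, an estimate at the reference point only.

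\smallskip
\paragraph*{\bf (C) Accretive operators.}
If $F$ is the identity $I$ on a Banach space and $\mu=0$, then \eqref{eqOSL} is the definition of an accretive operator \cite{Bro,Kato}. Extending results of G.J. Minty \cite{Minty} and F.E. Browder \cite{Bro}, R.H. Martin \cite{Martin} proved that $I+T$ is onto for each continuous accretive $T$. Solvability under a relaxed one-sided condition, in Euclidean and Hilbert spaces, is studied in \cite{BR,RW}. For two operators on a Hilbert space and $\mu=0$, condition \eqref{eqOSL} is known as monotonicity of the pair, see \cite{LDT} and the references therein. If $F^{-1}$ is single-valued and Lipschitz, one can apply the theory of accretive operators to $T\circ F^{-1}$. A regular mapping, however, need not have even a continuous local right inverse; think of $x\mapsto x^2/|x|$ on $\mathbb C$.

\smallskip
\paragraph*{\bf (D) Ioffe-type criteria and approximate flows.}
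As in \cite{CR,Ioffe00}, we derive regularity from the existence of a ``better point'' by means of Ekeland's variational principle \cite{Eke}.

\begin{theorem}\label{thmEVP}
Let $\varphi$ be a non-negative, finite, lower semi-continuous function on a complete metric space $(X,d)$. For each $x\in X$ there is a $u\in X$ with $\varphi(u)+d(u,x)\le\varphi(x)$ such that $\varphi(u)\le\varphi(\hat u)+d(\hat u,u)$ for all $\hat u\in X$.
\end{theorem}

\noindent The difficulty is to find the better point. The usual step freezes the perturbation and solves an inclusion for $F$. The new residual is then an increment of $T$, for which \eqref{eqOSL} gives no upper bound. We use an implicit step instead. To solve it, we borrow Martin's idea of comparing a trajectory of $\dot z=y-z-T(z)$ with its time shifts, together with locally Lipschitz approximations in the manner of A. Lasota and J.A. Yorke \cite{LY}. Since our $T$ is not a function of $z\in F(x)$, the vector field is determined only up to an error proportional to the radius of the ball of $X$ in which we work, and the trajectories need not converge. The new ingredient is to restart the flow in a much smaller ball, which reduces the error, and to repeat this indefinitely.

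\medskip

Section~\ref{scGRC} introduces the class of perturbations and proves a criterion for perturbations of single-valued mappings. Section~\ref{scPS} contains the main theorem, its global and local forms, a converse, and examples. Limitations and open questions are collected in Section~\ref{scCR}.

\medskip
\paragraph{\bf Notation and terminology.}
All vector spaces are real. Open and closed balls are denoted by $B_X(x,r)$ and $B_X[x,r]$; both equal $X$ when $r=\infty$. The distance to the empty set is $\infty$, and $\co C$ is the convex hull of $C$. We write $\gph F$ and $F^{-1}$ for the graph and the inverse of $F:X\tto Y$, and $F(C):=\bigcup_{x\in C}F(x)$. A set is \emph{complete around} one of its points if its intersection with some closed ball centered at this point is complete. A mapping $G$ has \emph{Aubin property} on $U\times V$ with a constant $\ell$ if $G(x)\cap V\subset G(u)+B_Y[0,\ell\,d(x,u)]$ for all $x,u\in U$; it has this property \emph{around} a point of its graph if $U\times V$ can be taken to be a neighborhood of that point.

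For $z,w$ in a normed space $Y$ we put
$$[z,w]_+:=\lim_{t\downarrow0}\frac{\|z+tw\|-\|z\|}{t}=\inf_{t>0}\frac{\|z+tw\|-\|z\|}{t}$$
and $[z,w]_-:=-[z,-w]_+$. We use the following standard facts, see \cite[Sections 12 and 13]{Dei}. The function $[z,\cdot]_+$ is sublinear, the function $[z,\cdot]_-$ is concave, and both are Lipschitz with the constant $1$. Further, $[z,w-z]_+=[z,w]_+-\|z\|$. If $\zeta$ is a $C^1$ curve, then the right derivative of $\|\zeta\|$ is $[\zeta,\dot\zeta]_+$. A uniformly smooth Banach space, such as a Hilbert space or $L^p$ with $1<p<\infty$, is reflexive. Its norm has a derivative $j(z)$ at each $z\neq0$, so that $[z,w]_\pm=\langle j(z),w\rangle$, and $j$ is norm-to-norm uniformly continuous outside each neighborhood of the origin.

\section{General Regularity Criteria}\label{scGRC}

\subsection{One-sided Lipschitz perturbations}
In this subsection, $(X,d)$ is a metric space and $Y$ is a normed space. The terminology for regularity is that of \cite{CR}.

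\begin{definition}
Let $\kappa>0$, $V\subset Y$, and $W\subset X\times Y$. A mapping $F:X\tto Y$ is \emph{$V$-restrictedly regular on $W$ with the constant $\kappa$} if
$$\dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\cap V\big)\quad\text{for all}\quad(x,y)\in W.$$
When $V=Y$, we call $F$ \emph{regular on $W$}. If, in addition, $W$ is a neighborhood of $(\bx,\bz)\in\gph F$, we call $F$ \emph{regular around} $(\bx,\bz)$.
\end{definition}

The perturbations will be subject to one topological and one metric requirement.

\begin{definition}
A mapping $T:X\tto Y$ is \emph{admissible} on a set $C\subset X$ if its restriction to $C$ has one of the following properties:
\begin{itemize}
\item[$(T_1)$] it is single-valued and continuous;
\item[$(T_2)$] $Y$ is a uniformly smooth Banach space, $T$ is locally bounded with non-empty convex values, and $\tau\in T(x)$ whenever $x_n\to x$ in $C$ and $\tau_n\in T(x_n)$ converge weakly to $\tau$.
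\end{itemize}
\end{definition}

\begin{remark}\label{remAdm}\rm
Admissibility is preserved when $T$ is multiplied by a positive number, composed with a continuous mapping into $C$, or added to a continuous single-valued mapping. If $T$ is admissible on $X$, then:
\begin{itemize}
\item[(a)] $\gph T$ is closed and, for each $y\in Y$, the distance $\dist(y,T(x))$ is attained and lower semi-continuous in $x$;
\item[(b)] if $y\notin T(x)$, then there are a unit functional $y^*\in Y^*$, a $\gamma>0$, and a neighborhood $N$ of $x$ such that $\langle y^*,y-\tau\rangle\ge\gamma$ for all $\tau\in T(N)$.
\end{itemize}
This is clear under $(T_1)$. Under $(T_2)$, if $x_n\to x$ and $\tau_n\in T(x_n)$, then a subsequence of $(\tau_n)$ converges weakly to a point of $T(x)$. So (a) follows from the weak lower semi-continuity of the norm, and (b) follows by separating $y$ strictly from the closed convex set $T(x)$.
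\end{remark}

\begin{definition}
Let $\Gamma\subset X\times Y$ and $\mu\ge0$. A mapping $T:X\tto Y$ is \emph{one-sided Lipschitz along $\Gamma$ with the constant $\mu$} if
\begin{equation}\label{eqOSLb}
[z-z',\tau-\tau']_+\ge-\mu\,d(x,x')
\end{equation}
for all $(x,z),(x',z')\in\Gamma$, $\tau\in T(x)$, and $\tau'\in T(x')$. If this is required only when $d(x,x')<\lambda\|z-z'\|$, for a given $\lambda>0$, we add the words \emph{on $\lambda$-steep pairs}.
\end{definition}

Inequalities \eqref{eqOSL} and \eqref{eqOSLb} are equivalent. A single-valued mapping with the Lipschitz constant $\mu$ satisfies them along every $\Gamma$. The converse is far from true.

\begin{example}\label{exFirst}\rm
Let $f:X\to Y$ be continuous, let $A:Y\tto Y$ be accretive with values in $B_Y[0,1]$, and let $\omega:X\to(0,\infty)$ be Lipschitz with the constant $\mu$. Since
$$\omega(x)v-\omega(x')v'=\omega(x)(v-v')+(\omega(x)-\omega(x'))v',$$
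the mapping $T(x):=\omega(x)A(f(x))$ is one-sided Lipschitz along $\gph f$ with the constant $\mu$, however large $\omega$ is. It has property $(T_1)$ if $Y=C[0,1]$ and $A(z)=\phi\circ z$ with any continuous non-decreasing $\phi:\mathbb R\to[-1,1]$. It has property $(T_2)$ if $Y$ is a Hilbert space and $A$ is the subdifferential of the norm, which is discontinuous at the origin.

To see the role of steep pairs, take $f(x):=x_1$ and $T(x):=L|x_2|$ on the Euclidean plane. The best one-sided constant along $\gph f$ is $L$. On $\lambda$-steep pairs, with $\lambda>1$, the constant $L\sqrt{1-\lambda^{-2}}$ works, and it tends to $0$ as $\lambda\downarrow1$.
\end{example}

\subsection{Perturbations with a small one-sided constant}
We say that $f:X\to Y$ is a \emph{submetry on} $B_X(x_0,R)$ if
$$f\big(B_X(x,r)\big)=B_Y(f(x),r)\quad\text{whenever}\quad r>0\ \text{ and }\ d(x,x_0)+r\le R.$$
In Section~\ref{scPS}, regular mappings will be reduced to submetries by a change of the domain space. The next statement is the core of the paper.

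\begin{proposition}\label{propSmall}
Let $(X,d)$ be a complete metric space and $Y$ be a Banach space. Let $\theta\in(0,1)$, let $U:=B_X(x_0,R)$ with $0<R<\infty$, and let $f:X\to Y$ be continuous and a submetry on $U$. Suppose that $T:X\tto Y$ is admissible on $X$, bounded on $U$, and one-sided Lipschitz along $\gph f|_U$ with the constant $\eps:=\theta/14$. Then
$$(f+T)(x_0)+B_Y\big[0,(1-\theta)^2R\big]\subset(f+T)(U).$$
\end{proposition}

\begin{proof}
Put $r_n:=(1-\theta)\theta^nR$ for $n\ge0$, so that $\sum_n r_n=R$. Fix a point $y=f(x_0)+\tau_0+h_0$ with $\tau_0\in T(x_0)$ and $\|h_0\|\le(1-\theta)r_0$. Let $m>0$ be such that $T(U)\subset B_Y[0,m]$. Under $(T_1)$, put $\eta_n:=0$. Otherwise, choose a non-increasing sequence of numbers $\eta_n\in(0,\eps r_n/4)$ such that
\begin{equation}\label{eqEta}
2m\|j(p)-j(p')\|\le\eps r_n\quad\text{if}\quad\|p\|\ge\eps r_n\ \text{ and }\ \|p-p'\|\le2\eta_n.
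\end{equation}

We shall construct points $x_1,x_2,\dots$ with $d(x_{n+1},x_n)<r_n$. Once $x_n$ is known, we have $d(x_n,x_0)+r_n\le R$ and we put
$$U_n:=B_X(x_n,r_n)\subset U,\qquad V_n:=B_Y(f(x_n),r_n)=f(U_n).$$
For $z\in V_n$ we define the convex set
$$K_n(z):=\co T\big(\{u\in U_n:\ \|f(u)-z\|\le\eta_n\}\big)+B_Y[0,\eps r_n].$$
An \emph{$n$-orbit} is a $C^1$ curve $\zeta:[0,s_*)\to V_n$, with $0<s_*\le\infty$, such that
$$y-\zeta(s)-\dot\zeta(s)\in K_n(\zeta(s))\quad\text{for all}\quad s\in[0,s_*).$$
It is \emph{global} if $s_*=\infty$.

\smallskip
\emph{Step 1. There is an $n$-orbit $\zeta_n$ with $\zeta_n(0)=f(x_n)$ which is global provided that $\sup_s\|\zeta_n(s)-f(x_n)\|<r_n$.}

Given $z\in V_n$, pick a $u\in U_n$ with $f(u)=z$ and a $\tau_z\in T(u)$. Then $\tau_z\in K_n(z')$ for all $z'$ in an open neighborhood $N_z\subset V_n$ of $z$. This is obvious if $\eta_n>0$. Under $(T_1)$, take a $\rho\in(0,r_n-d(u,x_n))$ such that $\|T(u')-T(u)\|\le\eps r_n$ on $B_X(u,\rho)$, and let $N_z:=f(B_X(u,\rho))=B_Y(z,\rho)$.

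Glue the vectors $\tau_z$ by a locally finite, locally Lipschitz partition of unity subordinate to the cover $(N_z)$ of $V_n$. We get a locally Lipschitz $\psi:V_n\to B_Y[0,m]$ with $\psi(z)\in K_n(z)$ for all $z\in V_n$. Let $\zeta_n:[0,s_*)\to V_n$ be the maximal solution of
$$\dot\zeta=y-\zeta-\psi(\zeta),\qquad\zeta(0)=f(x_n).$$
Its derivative is bounded. If $s_*<\infty$ and the above supremum is less than $r_n$, then $\zeta_n$ has a limit in $V_n$ at $s_*$ and can be continued, which is impossible.

\smallskip
\emph{Step 2. Let $n'\in\{n,n+1\}$, $z\in V_n$, $z'\in V_{n'}$, and $\|z-z'\|\ge\eps r_n$. Then}
\begin{equation}\label{eqK}
[z-z',w-w']_-\ge-6\eps r_n\quad\text{for all}\quad w\in K_n(z),\ w'\in K_{n'}(z').
\end{equation}

The vector $w-w'$ is within $2\eps r_n$ of a convex combination of vectors $\tau-\tau'$, where $\tau\in T(u)$, $\tau'\in T(u')$, $u\in U_n$, $u'\in U_{n'}$, $\|f(u)-z\|\le\eta_n$, and $\|f(u')-z'\|\le\eta_n$. As $[z-z',\cdot]_-$ is concave and $1$-Lipschitz, it suffices to show that $[z-z',\tau-\tau']_-\ge-4\eps r_n$ for each such pair. Note that $d(u,u')<3r_n$. Write $p:=z-z'$ and $q:=\tau-\tau'$.

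If $\eta_n>0$, then $f(u)\neq f(u')$, and \eqref{eqEta} gives
$$[p,q]_-=\langle j(p),q\rangle\ge\big\langle j\big(f(u)-f(u')\big),q\big\rangle-\eps r_n\ge-4\eps r_n.$$
Under $(T_1)$, we have $f(u)=z$ and $f(u')=z'$. As $f$ is a submetry on $U$, for small $t>0$ there are $u_t\in U$ such that $f(u_t)=z-tq$ and $u_t\to u$ as $t\downarrow0$. Inequality \eqref{eqOSL} at the points $u_t$ and $u'$ yields
\begin{align*}
\|p-tq\|&\le\big\|p-tq+t\big(T(u_t)-T(u')\big)\big\|+t\eps\,d(u_t,u')\\
&\le\|p\|+t\|T(u_t)-T(u)\|+t\eps\,d(u_t,u').
\end{align*}
Subtracting $\|p\|$, dividing by $t$, and letting $t\downarrow0$, we get $[p,-q]_+\le\eps\,d(u,u')$. Thus $[p,q]_-\ge-3\eps r_n$, and \eqref{eqK} is proved.

\smallskip
\emph{Step 3. Let $\zeta$ be an $n$-orbit, let $n'\in\{n,n+1\}$ and $h\in Y$, and let $\xi$ be a $C^1$ curve in $V_{n'}$ with $y-h-\xi-\dot\xi\in K_{n'}(\xi)$. Then, on each interval $[0,s_*)$ where both are defined,}
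\begin{equation}\label{eqCompare}
\|\zeta(s)-\xi(s)\|\le\|h\|+6\eps r_n+e^{-s}\|\zeta(0)-\xi(0)\|.
\end{equation}

Let $\phi:=\|\zeta-\xi\|$ and $C:=\|h\|+6\eps r_n$. At each time, $\dot\zeta-\dot\xi=h-(\zeta-\xi)-(w-w')$ with $w\in K_n(\zeta)$ and $w'\in K_{n'}(\xi)$. Wherever $\phi>C$, inequality \eqref{eqK} shows that the right derivative of $\phi$ satisfies
$$[\zeta-\xi,\dot\zeta-\dot\xi]_+\le\|h\|-\phi-[\zeta-\xi,w-w']_-\le C-\phi.$$
Hence the continuous function $e^s(\phi(s)-C)$ is non-increasing on each interval where it is positive. So it never exceeds $\phi(0)$, which is \eqref{eqCompare}.

\smallskip
\emph{Step 4. The points $x_n$ can be chosen so that every $\zeta_n$ is global.}

Since $y-h_0-f(x_0)=\tau_0\in K_0(f(x_0))$, we can use \eqref{eqCompare} with $\xi\equiv f(x_0)$ and $h:=h_0$. It gives $\|\zeta_0(s)-f(x_0)\|\le(1-\theta+6\eps)r_0$. As $6\eps<\theta$, the orbit $\zeta_0$ is global.

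Suppose that $\zeta_n$ is global and put $s_0:=\log(1/\eps)$. For each $s\ge0$, the shift $\zeta_n(s+\cdot)$ is an $n$-orbit and $\|\zeta_n(s)-\zeta_n(0)\|<r_n$. So \eqref{eqCompare}, with $h:=0$, at the time $s_0$ gives
\begin{equation}\label{eqSettle}
\|\zeta_n(s_0+s)-\zeta_n(s_0)\|\le7\eps r_n\quad\text{for all}\quad s\ge0.
\end{equation}
Pick an $x_{n+1}\in U_n$ with $f(x_{n+1})=\zeta_n(s_0)$ and take $\zeta_{n+1}$ from Step 1. The curves $\zeta_n(s_0+\cdot)$ and $\zeta_{n+1}$ start at the same point. By \eqref{eqCompare}, their distance never exceeds $6\eps r_n$. Together with \eqref{eqSettle}, this shows that
$$\|\zeta_{n+1}(s)-f(x_{n+1})\|\le13\eps r_n<\theta r_n=r_{n+1}$$
on the domain of $\zeta_{n+1}$. Hence $\zeta_{n+1}$ is global.

\smallskip
\emph{Step 5. Conclusion.} The sequence $(x_n)$ converges to a point $x$ with $d(x,x_0)<\sum_nr_n=R$. Suppose that $y-f(x)\notin T(x)$, and let $y^*$, $\gamma$, and $N$ be given by Remark~\ref{remAdm}(b) for the vector $y-f(x)$. For a large $n$ we have $U_n\subset N$ and
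$$\langle y^*,\dot\zeta_n(s)\rangle\ge\gamma-\eps r_n-\|\zeta_n(s)-f(x)\|\ge\gamma-2r_n-\|f(x_n)-f(x)\|\ge\gamma/2$$
for all $s\ge0$. This is impossible because $\zeta_n$ is bounded on $[0,\infty)$. Thus $y\in f(x)+T(x)$.
\end{proof}

\subsection{A criterion with the sharp constant}
We now remove the smallness assumption.

\begin{definition}\label{defGood}
Let $f:X\to Y$, $T:X\tto Y$, and $\nu\in[0,1)$. A point $x\in X$ is \emph{$\nu$-good} if there are $R>0$, $L\ge0$, and $\lambda>1$ such that $f$ is a submetry on $U:=B_X(x,R)$, and $T$ is one-sided Lipschitz along $\gph f|_U$ with the constant $L$ and, on $\lambda$-steep pairs, with the constant $\nu$.
\end{definition}

The set of $\nu$-good points is open.

\begin{proposition}\label{propCrit}
Let $(X,d)$ be a complete metric space and $Y$ be a Banach space. Let $H:=f+T$, where $f:X\to Y$ is continuous and $T:X\tto Y$ is admissible on $X$. Fix $\nu\in[0,1)$, $(x_0,v_0)\in\gph H$, $y\in Y$, and $\rho>\|y-v_0\|/(1-\nu)$. Then $y\in H(B_X(x_0,\rho))$ provided that each $x\in B_X(x_0,\rho)$ for which $H(x)$ meets the segment $\co\{v_0,y\}$ is $\nu$-good.
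\end{proposition}

\begin{proof}
Choose $\sigma'$ and $\sigma$ with $\|y-v_0\|/\rho<\sigma'<\sigma<1-\nu$.

\smallskip
\emph{Step 1. If $u$ is $\nu$-good and $v\notin H(u)$, then there is a $\hat u\in X$ with}
\begin{equation}\label{eqBetter}
\dist(v,H(\hat u))+\sigma\,d(\hat u,u)<\dist(v,H(u)).
\end{equation}

Take $R$, $L$, and $\lambda$ from Definition~\ref{defGood}, with $R$ so small that $T$ is bounded on $B_X(u,R)$. By Remark~\ref{remAdm}(a), there is a $\tau\in T(u)$ such that $h:=v-f(u)-\tau$ has the norm $\dist(v,H(u))>0$. Choose first a $\theta\in(0,1)$ such that $\Lambda:=(1-\theta)^{-2}$ satisfies $\Lambda<\lambda$ and $\Lambda(\nu+\sigma)<1$. Then choose a $t\in(0,1)$ with
$$tL\le\theta/14,\qquad t\Lambda\|h\|\le R,\qquad\Lambda/\lambda+t\sigma\Lambda<1.$$
Apply Proposition~\ref{propSmall} to $f$ and $tT$ on $B_X(u,t\Lambda\|h\|)$. We get a $\hat u\in X$ and a $\hat\tau\in T(\hat u)$ such that, with $\Delta:=f(\hat u)-f(u)$,
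$$d(\hat u,u)<t\Lambda\|h\|\qquad\text{and}\qquad\Delta+t(\hat\tau-\tau)=th.$$
Then $v-f(\hat u)-\hat\tau=h-\Delta-(\hat\tau-\tau)=(1-t)\Delta/t$, and so
$$\dist(v,H(\hat u))\le(1-t)\|\Delta\|/t.$$
If $d(\hat u,u)<\lambda\|\Delta\|$, then \eqref{eqOSL} with the constant $\nu$ gives $\|\Delta\|\le t\|h\|+t\nu\,d(\hat u,u)$. The left-hand side of \eqref{eqBetter} is then at most
$$(1-t)\|h\|+(\nu+\sigma)t\Lambda\|h\|<\|h\|.$$
Otherwise $\|\Delta\|\le t\Lambda\|h\|/\lambda$, and the left-hand side is at most $(\Lambda/\lambda+t\sigma\Lambda)\|h\|<\|h\|$.

\smallskip
\emph{Step 2. If $x$ is $\nu$-good and $\bar v\in H(x)$, then for each $v$ close enough to $\bar v$ there is a $u\in H^{-1}(v)$ with $\sigma\,d(u,x)\le\|v-\bar v\|$.}

Apply Theorem~\ref{thmEVP} to the lower semi-continuous function $\dist(v,H(\cdot))/\sigma$ and the point $x$. The resulting $u$ satisfies $\sigma\,d(u,x)\le\|v-\bar v\|$, so it is $\nu$-good when $v$ is close to $\bar v$. Since no $\hat u$ satisfies \eqref{eqBetter}, Step 1 shows that $v\in H(u)$.

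\smallskip
\emph{Step 3. Conclusion.} The set $\Sigma:=\gph H\cap(X\times\co\{v_0,y\})$ is complete in the metric
$$\big((x,v),(x',v')\big)\longmapsto\frac{\sigma'}{\sigma}\max\{\sigma\,d(x,x'),\|v-v'\|\}.$$
Theorem~\ref{thmEVP}, for $\varphi(x,v):=\|y-v\|$ on $\Sigma$ and the point $(x_0,v_0)$, provides an $(x,\bar v)\in\Sigma$ with $\sigma'd(x,x_0)\le\|y-v_0\|$. Hence $x\in B_X(x_0,\rho)$, and so $x$ is $\nu$-good. Suppose that $\bar v\ne y$. Take a $v\in\co\{\bar v,y\}\setminus\{\bar v\}$ close to $\bar v$ and a point $u$ from Step 2. Then $(u,v)\in\Sigma$ is at the distance $(\sigma'/\sigma)\|v-\bar v\|$ from $(x,\bar v)$, whereas $\varphi(x,\bar v)-\varphi(u,v)=\|v-\bar v\|$. This contradicts the choice of $(x,\bar v)$. Thus $y=\bar v\in H(x)$.
\end{proof}

\section{Perturbation Stability}\label{scPS}

\subsection{Semi-local, global, and local statements}
Here is the main result. Conditions $(S_1)$ and $(S_2)$ correspond to the two completeness settings of \cite{CR}. The reduction to a single-valued mapping combines the projection from the graph \cite{Ioffe00} with the epigraphical multifunction \cite{NTT}, much as in the proof of \cite[Theorem 3.1]{CR}.

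\begin{theorem}\label{thmMain}
Let $(X,d)$ be a metric space and $Y$ be a normed space. Fix positive numbers $a$, $b$, $r$, $\kappa$, $\hat\kappa$, $\ell$, $\lambda$, non-negative numbers $\mu$, $L$, and a $c\in[0,\infty]$ such that
$$\lambda>\kappa,\qquad\kappa(\ell+\mu)<1,\qquad\hat\kappa\ge\frac{\kappa}{1-\kappa(\ell+\mu)},$$
and put
$$\alpha:=a+\hat\kappa(b+r),\qquad\beta:=c+\alpha\ell,\qquad\delta:=\beta+b+r+\alpha L.$$
Let $F,G,T:X\tto Y$ satisfy $\bz\in F(\bx)$, $\bw\in G(\bx)$, and $0\in T(\bx)$, and let $T$ be admissible on $B_X[\bx,\alpha]$. Put $H:=F+G+T$ and $\Gamma:=\gph F\cap(B_X[\bx,\alpha]\times B_Y[\bz,\delta])$. Suppose that either
\begin{itemize}
\item[$(S_1)$] the sets $\Gamma$ and $\gph G\cap(B_X[\bx,\alpha]\times B_Y[\bw,\beta])$ are complete; or
\item[$(S_2)$] $X$ is complete, $\gph H$ is closed, and $T$ has property $(T_1)$.
\end{itemize}
Suppose further that:
\begin{itemize}
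\item[$(i)$] $F$ is $B_Y[\bz,\delta]$-restrictedly regular, with the constant $\kappa$, on $B_X(\bx,\alpha)\times B_Y(\bz,\delta)$;
\item[$(ii)$] $G$ has Aubin property, with the constant $\ell$, on $B_X(\bx,\alpha)\times B_Y(\bw,\beta)$;
\item[$(iii)$] if $x\in B_X(\bx,a)$ and $v\in H(x)\cap B_Y[\bz+\bw,b+r]$, then $v\in z+w+T(x)$ for some $z\in F(x)\cap B_Y[\bz,\delta]$ and $w\in G(x)\cap B_Y(\bw,a\ell+c)$;
\item[$(iv)$] $T$ is one-sided Lipschitz along $\Gamma$ with the constant $L$ and, on $\lambda$-steep pairs, with the constant $\mu$.
\end{itemize}
Then, whenever $\|\bar q-\bw\|\le\min\{r,b\}$, the mapping $H$ is $B_Y[\bz+\bar q,r]$-restrictedly regular on $B_X(\bx,a)\times B_Y(\bz+\bar q,b)$ with the constant $\hat\kappa$.
\end{theorem}

\begin{proof}
Fix such a $\bar q$ and points $x_0\in B_X(\bx,a)$, $y\in B_Y(\bz+\bar q,b)$, and $v_0\in H(x_0)\cap B_Y[\bz+\bar q,r]$. Then $\|y-v_0\|<b+r$ and, since $\max\{r,b\}+\min\{r,b\}=b+r$,
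\begin{equation}\label{eqSegment}
\co\{v_0,y\}\subset B_Y[\bz+\bw,b+r].
\end{equation}
Let $R$ be any number with $\hat\kappa\|y-v_0\|<R<\hat\kappa(b+r)$. It is enough to find an $x\in H^{-1}(y)$ with $d(x,x_0)<R$. Choose a $k\in(\kappa,\lambda)$ so close to $\kappa$ that
$$\nu:=k(\ell+\mu)<1\qquad\text{and}\qquad\rho:=R/k>\|y-v_0\|/(1-\nu).$$

\smallskip
\emph{Step 1. An auxiliary space.} Let $\widehat Y$ be the completion of $Y$. Equip $Z:=X\times\widehat Y\times\widehat Y$ with the metric
$$\varrho\big((x,z,w),(x',z',w')\big):=\max\Big\{\frac{d(x,x')}{k},\ \|z-z'\|,\ \frac{\|w-w'\|}{k\ell}\Big\}.$$
Let $M$ be the closure in $Z$ of
$$M_0:=\{(x,z,w):\ (x,z)\in\Gamma,\ w\in G(x)\cap B_Y[\bw,\beta]\}.$$
Under $(S_1)$ the set $M_0$ is complete, so $M=M_0$. Under $(S_2)$ the space $Z$ is complete. In both cases $M$ is complete. On $M$ define
$$f(x,z,w):=z\qquad\text{and}\qquad\widetilde T(x,z,w):=w+T(x).$$
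Then $f:M\to\widehat Y$ is $1$-Lipschitz and $\widetilde T:M\tto\widehat Y$ is admissible.

Condition (iv) holds also along the set $\{(x,z):(x,z,w)\in M\}\cup\Gamma$. Under $(S_1)$ this set is $\Gamma$. Under $(S_2)$ we pass to the limit in \eqref{eqOSL}, using that $T$ is continuous and that steepness is given by a strict inequality. For $p=(x,z,w)$ and $p'=(x',z',w')$ in $M$, $\tau\in T(x)$, and $\tau'\in T(x')$, we have $d(x,x')\le k\varrho(p,p')$ and
$$[z-z',(w+\tau)-(w'+\tau')]_+\ge[z-z',\tau-\tau']_+-k\ell\,\varrho(p,p').$$
Therefore $\widetilde T$ is one-sided Lipschitz along $\gph f$ with the constant $k(\ell+L)$ and, on $(\lambda/k)$-steep pairs, with the constant $\nu$. Note that $\lambda/k>1$.

\smallskip
\emph{Step 2. Each point $p\in M$ in the open set
$$\Omega:=B_X(\bx,\alpha)\times B_{\widehat Y}(\bz,\delta)\times B_{\widehat Y}(\bw,\beta)$$
is $\nu$-good for $f$ and $\widetilde T$.}

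Take an $\eta>0$ with $B_Z(p,\eta)\subset\Omega$. By Step 1, it suffices to show that $f$ is a submetry on $B_M(p,\eta)$.

First, let $p_1=(x_1,z_1,w_1)\in M_0$ and $z_2\in Y$ satisfy $\varrho(p_1,p)+\|z_2-z_1\|<\eta$. Then $p_1\in\Omega$ and $z_2\in B_Y(\bz,\delta)$. As $k>\kappa$, condition (i) gives an $x_2\in F^{-1}(z_2)$ with $d(x_2,x_1)\le k\|z_2-z_1\|$ (take $x_2:=x_1$ if $z_2=z_1$). Since $(x_2,z_2,w_1)\in B_Z(p,\eta)$, we have $x_2\in B_X(\bx,\alpha)$. So (ii) gives a $w_2\in G(x_2)$ with $\|w_2-w_1\|\le\ell\,d(x_2,x_1)$. The point $p_2:=(x_2,z_2,w_2)$ satisfies $\varrho(p_2,p_1)=\|z_2-z_1\|$. Thus it lies in $\Omega$, and hence in $M_0$.

Now let $q\in M$ and $s>0$ satisfy $\varrho(q,p)+s\le\eta$, and let $z\in B_{\widehat Y}(f(q),s)$. By density, there are a $p_1=(x_1,z_1,w_1)\in M_0$ and points $z_2,z_3,\dots$ of $Y$ converging to $z$ such that
$$\varrho(p_1,q)+\sum_{n\ge1}\|z_{n+1}-z_n\|<s.$$
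Repeating the previous construction, we get $p_n\in M_0$ with $f(p_n)=z_n$ and $\varrho(p_{n+1},p_n)=\|z_{n+1}-z_n\|$. These points converge to a point of $B_M(q,s)$ which $f$ maps to $z$. So $f(B_M(q,s))\supset B_{\widehat Y}(f(q),s)$. The opposite inclusion holds because $f$ is $1$-Lipschitz.

\smallskip
\emph{Step 3. Conclusion.} By (iii) and \eqref{eqSegment}, there is a $p_0=(x_0,z_0,w_0)\in M_0$ with $v_0\in(f+\widetilde T)(p_0)$ and $\|w_0-\bw\|<a\ell+c$. Let $p=(x,z,w)\in B_M(p_0,\rho)$ be such that $v:=z+w+\tau\in\co\{v_0,y\}$ for some $\tau\in T(x)$. Then
$$d(x,\bx)<R+a<\alpha\qquad\text{and}\qquad\|w-\bw\|<\ell R+a\ell+c\le\beta.$$
Use \eqref{eqOSL} with $t:=1$ and the constant $L$ at $(x,z)$ and $(\bx,\bz)$, for $\tau\in T(x)$ and $0\in T(\bx)$. In view of \eqref{eqSegment},
$$\|z-\bz\|\le\|z-\bz+\tau\|+L\,d(x,\bx)\le\|v-\bz-\bw\|+\|w-\bw\|+L\alpha<\delta.$$
So $p\in\Omega$, and $p$ is $\nu$-good by Step 2.

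Proposition~\ref{propCrit} now provides a point $(x,z,w)\in B_M(p_0,\rho)$ with $y\in z+w+T(x)$. In particular, $d(x,x_0)<R$. Under $(S_1)$ this point lies in $M_0$, so $y\in H(x)$. Under $(S_2)$ it is the limit of points $(x_n,z_n,w_n)\in M_0$. Then $H(x_n)\ni z_n+w_n+T(x_n)\to y$, and $y\in H(x)$ because $\gph H$ is closed.
\end{proof}

\begin{remark}\rm
For $T\equiv0$ and $L=\mu=0$, the requirement $z\in B_Y[\bz,\delta]$ in (iii) is automatic, since $\|v-w-\bz\|\le b+r+a\ell+c\le\delta$. Case $(S_1)$ is then \cite[Theorem 3.1]{CR} for a normed $Y$, with the same radii and with the limiting value of $\hat\kappa$ included. For a general $T$ and $L=\mu$, the bound on $\hat\kappa$ and the radii $\alpha$ and $\delta$ are those which \cite[Theorem 3.1]{CR} assigns to a perturbation with the Aubin constant $\ell+\mu$, although $G+T$ need not have Aubin property with any constant.
\end{remark}

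Letting the radii grow, we arrive at a global statement.

\begin{corollary}\label{corGlobal}
Let $(X,d)$ be a complete metric space and $Y$ be a Banach space. Let $\lambda>\kappa>0$ and $\ell,\mu,L\ge0$ satisfy $\kappa(\ell+\mu)<1$. Suppose that $F,G:X\tto Y$ have closed graphs and that, on $X\times Y$, the mapping $F$ is regular with the constant $\kappa$ and $G$ has Aubin property with the constant $\ell$. If $T:X\tto Y$ is admissible on $X$ and satisfies {\rm(iv)} with $\Gamma:=\gph F$, then $F+G+T$ is regular on $X\times Y$ with the constant $\kappa/(1-\kappa(\ell+\mu))$.
\end{corollary}

\begin{proof}
We may assume that $\ell>0$, since the case $\ell=0$ follows by letting $\ell\downarrow0$, and that the sum has a non-empty value at some $\bx$. Pick $\bz\in F(\bx)$ and $\bw\in G(\bx)$. After subtracting a constant vector from $T$, we have $0\in T(\bx)$. Apply Theorem~\ref{thmMain} with $c:=\infty$, $\bar q:=\bw$, and arbitrarily large $a=b=r$.
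\end{proof}

For $X=Y$, $F=I$, $G\equiv0$, and $\ell=\mu=L=0$, we recover Martin's theorem, which was not used in the proof.

For the local form, recall from \cite{DS} that $(F,G)$ is \emph{sum-stable} around $(\bx,\bz,\bw)$ if, for each $c>0$, every $(x,v)\in\gph(F+G)$ close enough to $(\bx,\bz+\bw)$ admits a decomposition $v=z+w$ with $z\in F(x)\cap B_Y(\bz,c)$ and $w\in G(x)\cap B_Y(\bw,c)$. The case $T\equiv0$ of the next statement corresponds to \cite[Theorem 8]{NTT} and \cite[Corollary 3.7]{CR}.

\begin{corollary}\label{corLocal}
Let $(X,d)$ be a metric space and $Y$ be a normed space. Let $\lambda>\kappa>0$, $\ell>0$, and $\mu,L\ge0$ satisfy $\kappa(\ell+\mu)<1$. Suppose that $F:X\tto Y$ is regular around $(\bx,\bz)$ with the constant $\kappa$, that $G:X\tto Y$ has Aubin property around $(\bx,\bw)$ with the constant $\ell$, and that their graphs are complete around these points. Let $T:X\tto Y$, with $0\in T(\bx)$, be admissible on a neighborhood of $\bx$ and satisfy {\rm(iv)} for a neighborhood $\Gamma$ of $(\bx,\bz)$ in $\gph F$. Assume that either
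\begin{itemize}
\item[$(a)$] $T$ has property $(T_1)$ and $(F,G)$ is sum-stable around $(\bx,\bz,\bw)$; or
\item[$(b)$] $F$ and $G$ are single-valued and continuous at $\bx$.
\end{itemize}
Then $H:=F+G+T$ is regular around $(\bx,\bz+\bw)$ with the constant $\hat\kappa:=\kappa/(1-\kappa(\ell+\mu))$.
\end{corollary}

\begin{proof}
Put $\bar y:=\bz+\bw$. Fix a $c>0$ so small that, whenever $a=b=r\le c$, the mapping $T$ is admissible on $B_X[\bx,\alpha]$ and conditions $(S_1)$, (i), (ii), and (iv) of Theorem~\ref{thmMain} hold. Under either (a) or (b), each $(x,v)\in\gph H$ close enough to $(\bx,\bar y)$ satisfies $v\in z+w+T(x)$ with $z\in F(x)\cap B_Y(\bz,c)$ and $w\in G(x)\cap B_Y(\bw,c)$. As $\delta>c$, condition (iii) holds for a small $a=b=r$. So $H$ is $B_Y[\bar y,a]$-restrictedly regular on $B_X(\bx,a)\times B_Y(\bar y,a)$ with the constant $\hat\kappa$.

The restriction is removed in the usual way, cf. \cite[Remark 3.3]{CR}. If $(x,y)$ is close enough to $(\bx,\bar y)$ and $v\in H(x)\setminus B_Y[\bar y,a]$, then
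\[\dist\big(x,H^{-1}(y)\big)\le d(x,\bx)+\hat\kappa\|y-\bar y\|\le\hat\kappa a/2\le\hat\kappa\|y-v\|.\qedhere\]
\end{proof}

\subsection{Scope of the one-sided condition}
For $F=I$, the one-sided estimate is also necessary if the classical constant is to be valid for all small multiples of the perturbation.

\begin{proposition}
Let $Y$ be a Banach space, let $\mu\ge0$, and let $g:Y\to Y$ be continuous and bounded on bounded sets. Then $g$ is one-sided Lipschitz along $\gph I$ with the constant $\mu$ if and only if, for each $t>0$ with $t\mu<1$, the mapping $I+tg$ is regular on $Y\times Y$ with the constant $1/(1-t\mu)$.
\end{proposition}

\begin{proof}
The ``only if'' part is contained in Corollary~\ref{corGlobal}. For the converse, fix $x,u\in Y$. For each small $t>0$, regularity gives a $u_t$ such that $u_t+tg(u_t)=u+tg(u)$ and
$$(1-t\mu)\|u_t-x\|\le\|u-x+t(g(u)-g(x))\|+t^2.$$
The points $u_t$ stay bounded as $t\downarrow0$. Hence $u_t-u=t(g(u)-g(u_t))$ tends to $0$, and so it is $o(t)$ by continuity. Therefore
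$$\|u-x+t(g(u)-g(x))\|\ge(1-t\mu)\|u-x\|-o(t),$$
which means that $[u-x,g(u)-g(x)]_+\ge-\mu\|u-x\|$.
\end{proof}

Some one-sided Lipschitz perturbations, such as the first one in Example~\ref{exFirst}, have the form
\begin{equation}\label{eqSplit}
T(x)=\Phi(f(x),x),
\end{equation}
where $\Phi$ is accretive in the first variable and Lipschitz in the second one. For these, one may try to invert $I+\Phi(\cdot,x)$ by the classical theory and then use a theorem on Lipschitz perturbations; this is the idea behind Browder's semi-accretive mappings. The next example shows that Theorem~\ref{thmMain} reaches further, even when $F$ is linear and $Y$ is a Hilbert space.

\begin{example}\rm
Let $Y:=\ell_2$. For $z\in Y$, let $\Theta z$ be the sequence with the terms $z_i\log(|z_i|/\|z\|)$, understood as $0$ when $z_i=0$. The Kalton--Peck space $X$ consists of the pairs of real sequences $(w,z)$ with $z\in Y$ and $w-\Theta z\in Y$. By \cite{KP}, the quasi-norm $\|w-\Theta z\|+\|z\|$ is equivalent to a complete norm $\|\cdot\|_X$, and the subspace $X_0:=Y\times\{0\}$ is not complemented in $X$. We scale $\|\cdot\|_X$ so that it dominates the quasi-norm. Put
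$$f(w,z):=z\qquad\text{and}\qquad T(w,z):=w-\Theta z.$$
Being a bounded linear surjection, $f$ is regular on $X\times Y$ with some constant $\kappa$. For $x,u\in X$, with $z:=f(x)$ and $h:=f(u)$, we have
$$T(x+u)-T(x)=T(u)+E,\quad\text{where}\quad E:=\Theta z+\Theta h-\Theta(z+h).$$

First, \emph{$T$ is continuous}. Let $\phi(s):=s\log|s|$. The function $\phi(s)+\phi(t)-\phi(s+t)$ is symmetric and homogeneous of degree one. Checking the case $s=1$, $|t|\le1$, we see that its modulus is at most $C\sqrt{|st|}$ for an absolute constant $C$. By the Cauchy--Schwarz inequality,
$$\|E\|\le C\sqrt{\|z\|\,\|h\|}+\big\|(z+h)\log\|z+h\|-z\log\|z\|-h\log\|h\|\big\|.$$
Thus $T(u)+E\to0$ as $u\to0$.

Second, \emph{$T$ is one-sided Lipschitz along $\gph f$ with the constant $1$}. As $[0,\cdot]_+\ge0$, we may assume that $h\ne0$. Put $z^s:=z+sh$ and $p_i:=|h_i|/\|h\|$. If $z^s\ne0$, put $q^s_i:=|z^s_i|/\|z^s\|$ and let $P_s$ be the orthogonal projection onto $(z^s)^\perp$. For $h_i\ne0$, the function $s\mapsto(\Theta z^s)_i$ is absolutely continuous on $[0,1]$, with the derivative $h_i\log q^s_i+(P_sh)_i$ at all points but at most one. Since $\log(p/q)\ge1-q/p$ for $p,q>0$, we obtain
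\begin{align*}
h_iE_i&=\int_0^1\Big(h_i^2\log\frac{p_i}{q^s_i}-h_i(P_sh)_i\Big)\,ds\\
&\ge\int_0^1\Big(\|h\|^2(p_i^2-p_iq^s_i)-h_i(P_sh)_i\Big)\,ds.
\end{align*}
The last bound is trivially true when $h_i=0$. Summing over $i$ and using $\sum_ip_iq^s_i\le1=\sum_ip_i^2$, we get $\langle h,E\rangle\ge-\|h\|^2$. Hence
$$[h,T(x+u)-T(x)]_+\ge-\|T(u)\|-\|h\|\ge-\|u\|_X.$$
By Corollary~\ref{corGlobal}, $f+tT$ is regular on $X\times Y$ with the constant $\kappa/(1-\kappa t)$ for each $t\in(0,1/\kappa)$.

Finally, \emph{$T$ has no representation \eqref{eqSplit} near the origin with a Lipschitz $\Phi(0,\cdot)$}; in particular, $T$ is not Lipschitz there. Indeed, such a representation would give $\Phi(0,(w,0))=w$ for all small $w\in Y$. Let $\Psi(x)$ be the weak limit of $n\Phi(0,x/n)$ along a free ultrafilter on $\mathbb N$. Then $x\mapsto(\Psi(x),0)$ is a Lipschitz retraction of $X$ onto $X_0$. By a theorem of J. Lindenstrauss \cite{Lin}, a reflexive subspace of a Banach space which is a Lipschitz retract of it is complemented. This is a contradiction.
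\end{example}

The last example explains why $G$ and $T$ are treated differently in Theorem~\ref{thmMain}.

\begin{example}\rm
Let $X=Y:=\mathbb R$ and $F:=I$. One might try to weaken (ii) directly, asking only that for each $w\in G(x)$ and each $u$ near $\bx$ \emph{some} $w'\in G(u)$ satisfy the one-sided estimate. Take $G(x):=[-3,-x]\cup[1-x,3]$ for $|x|\le1$ and $G(x):=\emptyset$ otherwise. Choosing $w'=\pm3$, we get $(u-x)(w'-w)\ge0$, so the weakened condition holds with the constant $0$. Yet the range of $F+G$ misses the interval $(0,1)$, and $F+G$ is not regular around the origin.

Convexity cannot be omitted from $(T_2)$ either. Let $T(x):=0$ for $x<0$, $T(0):=\{0,1\}$, and $T(x):=1$ for $x>0$. Then $T$ is bounded and accretive and has a closed graph, while the range of $F+T$ misses $(0,1)$.
\end{example}

\section{Concluding remarks}\label{scCR}
We close with the limits of our results and two questions.

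\paragraph*{\bf 1.} The theorems in \cite{CR} allow $Y$ to be a linear space with a translation-invariant metric. Our condition and our proofs use a norm, so the improvement concerns normed targets only. Also, case $(S_2)$ of Theorem~\ref{thmMain} uses the radii of \cite[Theorem 3.1]{CR}, which differ from those of \cite[Theorem 3.10]{CR}.

\paragraph*{\bf 2.} The constant $L$ does not enter the constant of regularity, and in Proposition~\ref{propCrit} it may vary from point to point. It is needed, however, to solve the implicit step. We do not know whether the estimate on steep pairs alone suffices for a continuous perturbation.

\paragraph*{\bf 3.} For convex-valued mappings, the solvability theorems in \cite{BR,RW} need the one-sided estimate only for some $\tau'\in T(x')$, and so they are not contained in Theorem~\ref{thmMain}. We leave open whether (iv) can be relaxed in this way under $(T_2)$ for a general regular $F$.

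\end{document}
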